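\documentclass{article}
\usepackage{amssymb,amsmath,algorithm,algorithmic}

\def\htheta{\widehat{\theta}}
\def\btheta{\boldsymbol{\theta}}
\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\deq{\triangleq}
\def\grad{\nabla}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cN{\mathcal{N}}
\def\Reg{\mathrm{Reg}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ave}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Online Convex Optimization in\\ Rough Dynamic Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic mirror descent method of Hall and Willett has tracking regret $O(\sqrt T(1+V_\Phi))$, where $V_\Phi$ adds up the one-step deviations of a comparator from a contractive dynamical model. Zhang, Lu and Zhou improved this to $O(\sqrt{T(1+V_\Phi)})$. Both bounds charge in full for deviations that cancel. We show that, under the original assumptions, $V_\Phi$ can be replaced by the {\em $p$-variation of the comparator along the dynamics}, which may stay bounded while $V_\Phi$ grows polynomially. One algorithm achieves this for all $p<2$, and for $p=2$ up to a logarithmic factor, with constants that depend on the dimension $d$. In Euclidean space we find the minimax regret as a function of the horizon, the variation and $d$. The bounds match up to constants for $p\ne2$, and up to one logarithm for $p=2$, where nonlinear models cost a factor $d^{1/6}$. For affine models this factor disappears and the algorithm is efficient. For black-box nonlinear models, exponentially many evaluations are necessary.
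\end{abstract}

\section{Introduction}

A model of how a data stream evolves is rarely exact. Cameras shake, vehicles drift within their lanes, and physical states are disturbed by noise. Such errors are small and frequent, and over time most of them cancel. A stochastic filter benefits from this cancellation, since it pays for the variance of the errors. Its guarantees, however, need a generative model.

Online convex programming needs no such model. Zinkevich \cite{Zin03} bounded the regret against a moving comparator $\theta_1,\dots,\theta_T$ by its path length. Hall and Willett \cite{HW} brought in contractive, possibly nonlinear, dynamical models $\Phi_t$. Their main theorem states that {\em Dynamic Mirror Descent (DMD)} has regret
\begin{equation}\label{eq:HW}
O\big(\sqrt T\,(1+V_\Phi)\big),\qquad V_\Phi\deq\sum_{t=1}^{T-1}\|\theta_{t+1}-\Phi_t(\theta_t)\|.
\end{equation}
In Euclidean space, the Ader method of Zhang, Lu and Zhou \cite{ZLZ} attains
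\begin{equation}\label{eq:Ader}
O\big(\sqrt{T(1+V_\Phi)}\big),
\end{equation}
and no better function of $T$ and $V_\Phi$ is possible. Later work on tracking regret has treated smooth losses \cite{Zhao24}, unbounded domains \cite{JC22} and curved losses \cite{BW21,WZZ26}. To our knowledge, \eqref{eq:Ader} is still the best bound for convex Lipschitz losses and general contractive models. Going past it calls for a finer measure of deviation than $V_\Phi$.

Finer measures are known when there are no dynamics. Jacobsen and Orabona \cite{JO24} proved that the sum of squared one-step increments cannot serve. Building on the wavelet method of \cite{ZCP23}, they also showed that squared increments of local averages can, up to logarithmic factors. Related bounds hold in online nonparametric regression \cite{GG15,LGW25}. These methods write the comparator as a sum of components, one per scale, and learn each separately. A nonlinear model does not act on such components separately: the fate of a small perturbation depends on the unknown trajectory being perturbed.

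This paper proposes {\em Chained Dynamic Mirror Descent (CDMD)}, which overcomes this obstacle. Its regret is governed by a quantity $V_{\Phi,p}$, the $p$-variation along the dynamics. In Euclidean space $V_{\Phi,p}\le V_{\Phi,1}=V_\Phi$. The case $p=1$ of our bound is \eqref{eq:Ader}, and the case $p=2$ gives
\[
O\big(d^{1/6}\sqrt{T(1+V_{\Phi,2})}\,\ln T\big).
\]
The exponent $1/6$ is optimal. There are instances on which CDMD has regret $O(\sqrt T\ln^{7/6}T)$, while DMD and Ader, however tuned, have regret $\Omega(T^{2/3})$.

\subsection{Organization of paper and main contributions}

Section~\ref{sec:prob} defines $V_{\Phi,p}$. Section~\ref{sec:cdmd} presents CDMD and strengthens \eqref{eq:HW} under the assumptions of \cite{HW}, for any norm and Bregman divergence (Theorem~\ref{thm:general}). Section~\ref{sec:euc} contains the main result, a Euclidean bound with the optimal power of the dimension (Theorem~\ref{thm:euc}), and then treats affine models and process noise. Section~\ref{sec:lower} gives lower bounds on regret and on computation. Section~\ref{sec:conc} lists what remains open, and Appendix~\ref{sec:proofs} contains the proofs.

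\section{Problem formulation}\label{sec:prob}

Let $\Theta\subset\reals^d$ be compact and convex, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. In round $t$ the Forecaster predicts $\htheta_t\in\Theta$. The Environment then reveals a convex loss $\ell_t$, which includes any regularizer, and a model $\Phi_t:\Theta\to\Theta$. Both may depend on the past. The regret against $\btheta_T=(\theta_1,\dots,\theta_T)\in\Theta^T$ is
\[
R_T(\btheta_T)\deq\sum_{t=1}^T\ell_t(\htheta_t)-\sum_{t=1}^T\ell_t(\theta_t).
\]
We choose units so that $\Theta$ has diameter at most $1$ and the subgradients satisfy $\|\grad\ell_t\|_*\le1$. The horizon $T\ge2$ is known and is a power of two; other horizons are handled by padding with trivial rounds. The letters $C$ and $c_0$ denote positive absolute constants, and $C_p$ depends only on $p$.

Write $\Phi_{s\to t}\deq\Phi_{t-1}\circ\cdots\circ\Phi_s$, with $\Phi_{s\to s}$ the identity. We call $(\Phi_{s\to t}(x))_{t\ge s}$ an {\em orbit}.

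\begin{definition}[$p$-variation along the dynamics]\label{def:var}
For $p\ge1$,
\[
V_{\Phi,p}(\btheta_T)\deq\max_{k,\ 1\le t_0<\cdots<t_k\le T}\ \sum_{l=1}^k\big\|\theta_{t_l}-\Phi_{t_{l-1}\to t_l}(\theta_{t_{l-1}})\big\|^p .
\]
\end{definition}

For identity models this is the classical $p$-variation of a path \cite{FV10}. Always $V_\Phi\le V_{\Phi,1}$ and $V_{\Phi,p}\le T-1$. If the models are nonexpansive (that is, $1$-Lipschitz), the triangle inequality gives $V_{\Phi,p}\le V_{\Phi,1}=V_\Phi$.

The gap can be wide. Take nonexpansive models and a comparator that stays within $\varepsilon$ of one orbit and departs from the dynamics at $n$ steps, each time by about $\varepsilon$. Then $V_\Phi\approx n\varepsilon$, whereas $V_{\Phi,p}\le n(2\varepsilon)^p$. For $\varepsilon=T^{-1/3}$ and $n=T^{2/3}$, the bounds \eqref{eq:HW} and \eqref{eq:Ader} are of order $T^{5/6}$ and $T^{2/3}$, although $V_{\Phi,2}\le4$.

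\section{Chained Dynamic Mirror Descent}\label{sec:cdmd}

Put $\delta_j\deq2^{-j}$ and $B_j\deq\{v:\|v\|\le3\delta_j\}$. Any comparator can be approximated to within $\delta_j$ by a sequence $u^j$ made of at most $1+V_{\Phi,p}\delta_j^{-p}$ pieces of orbits. CDMD has one {\em layer} for each $j$, whose task is to track $u^j-u^{j-1}$. This difference follows no known model. We therefore track $u^j$ and $u^{j-1}$ with two copies of DMD that receive opposite gradients, and force the difference of their outputs into $B_j$. Because the result is small, it is cheap to aggregate over many guesses of where the two copies should start.

A {\em subroutine} on an interval $I=\{s,\dots,s+|I|-1\}$ outputs $x_t\in\reals^d$ for $t\in I$. After each output it receives $\Phi_t$ and a vector $g_t$ with $\|g_t\|_*\le1$. Its regret against a sequence $v$ is $\sum_{t\in I}\ave{g_t,x_t-v_t}$. We use four building blocks.
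\begin{itemize}
\item {\bf DMD} \cite{HW}, with Bregman divergence $D$, starting point $x_s=c$, step size $\eta$ and closed convex constraint sets $\Theta_t$ (by default $\Theta$), sets
\[
\tilde x_{t+1}=\argmin_{x\in\Theta_t}\ \eta\ave{g_t,x}+D(x\|x_t),\qquad x_{t+1}=\Phi_t(\tilde x_{t+1}).
\]
\item {\bf Clip}$_K(A)$, for a closed convex set $K$, takes the output $y_t$ of $A$ and outputs a nearest point of $K$. It passes $(g_t+\zeta_t)/2$ to $A$, where $\zeta_t$ is a subgradient of $\mathrm{dist}(\cdot,K)$ at $y_t$. This reduction is due to Cutkosky and Orabona \cite{CO18}.
\item {\bf Diff}$_j(A,A')$ is Clip$_{B_j}$ applied to the subroutine that outputs the output of $A$ minus that of $A'$, and passes each vector $g$ it receives to $A$ and $-g$ to $A'$.
\item {\bf Mix} runs $k$ subroutines with outputs in $B_j$ on the same $g_t$. It outputs their exponentially weighted average for the losses $\ave{g_t,\cdot}$, with learning rate $\sqrt{2\ln k/|I|}/(3\delta_j)$ \cite{CL06}.
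\end{itemize}

\begin{algorithm}[h]
\caption{Chained dynamic mirror descent (CDMD)}\label{alg}
\begin{algorithmic}
\STATE Given $o_1\in\Theta$ and layers $j=1,\dots,\log_2T$, where layer $j$ has outputs in $B_j$
\FOR{$t=1,\dots,T$}
\STATE Collect the output $x^j_t$ of each layer and set $y_t=o_t+\sum_jx_t^j$
\STATE Predict a point $\htheta_t\in\Theta$ nearest to $y_t$; receive $\ell_t$ and $\Phi_t$
\STATE Take a subgradient $\zeta_t$ of $\mathrm{dist}(\cdot,\Theta)$ at $y_t$
\STATE Pass $g_t=(\grad\ell_t(\htheta_t)+\zeta_t)/2$ and $\Phi_t$ to every layer; set $o_{t+1}=\Phi_t(o_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Summing predictors across scales is the chaining idea of \cite{CL99,GG15}. The layers are defined by recursion over {\em dyadic} intervals, those obtained from $\{1,\dots,T\}$ by repeated halving. That such a recursion can locate change points with no logarithmic overhead was shown by Pasteris et al.\ \cite{PHMH}.

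\subsection{Tracking regret of CDMD}

In our units, the remaining assumptions of \cite{HW} read as follows.
\begin{itemize}
\item $D(x\|y)=\psi(x)-\psi(y)-\ave{\grad\psi(y),x-y}$, where $\psi$ is continuously differentiable and $1$-strongly convex for $\|\cdot\|$.
\item $\|\grad\psi\|_*\le M$ on $\Theta$, for some $M\ge1$.
\item The models are contractive: $D(\Phi_t(x)\|\Phi_t(y))\le D(x\|y)$ on $\Theta$.
\end{itemize}
An {\em $\varepsilon$-net} of a set will mean a maximal $\varepsilon$-separated subset. By comparing volumes, it has at most $(1+2\rho/\varepsilon)^d$ points if the set lies in a ball of radius $\rho$. Let $\cN_j$ be a $\delta_j^2/(2M)$-net of $\Theta$. For a dyadic interval $I$ starting at $s$, the {\em node} $\mathsf G_j(I)$ is the Mix of the following options.
\begin{itemize}
\item {\em Zero:} output $0$.
\item {\em Run:} Diff$_j$ of two copies of DMD started at $o_s$, with $\eta=\sqrt{M/|I|}$.
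\item {\em Split} (if $|I|>1$): $\mathsf G_j(I')$ followed by $\mathsf G_j(I'')$, where $I',I''$ are the halves of $I$.
\item {\em Search:} the Mix, over $(a,b)\in\cN_j^2$, of Diff$_j$ of two copies of DMD started at $a$ and $b$, with $\eta=\delta_j/\sqrt{|I|}$.
\end{itemize}

\begin{theorem}[Tracking regret of CDMD]\label{thm:general}
Under these assumptions, Algorithm~\ref{alg} with layers $\mathsf G_j(\{1,\dots,T\})$ satisfies all of the following for every $\btheta_T\in\Theta^T$, where $\kappa=d\ln(eM)$:
\begin{align}
R_T(\btheta_T)&\le C\sqrt{MT(1+V_\Phi(\btheta_T))},\label{eq:g1}\\
R_T(\btheta_T)&\le C_p\sqrt{\kappa T(1+V_{\Phi,p}(\btheta_T))}\qquad(1\le p<2),\label{eq:g2}\\
R_T(\btheta_T)&\le C\sqrt{\kappa T(1+V_{\Phi,2}(\btheta_T))}\ \ln^{3/2}T.\label{eq:g3}
\end{align}
\end{theorem}

Inequality \eqref{eq:g1} is the rate of \cite{ZLZ}, and shows that nothing has been given up. The improvement lies in \eqref{eq:g2} and \eqref{eq:g3}. The algorithm is told neither $p$ nor the variation.

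\subsection{Non-contractive dynamics}

At the price of a logarithm, contractivity can be replaced by any polynomial bound on how fast orbits separate.

\begin{corollary}\label{cor:noncon}
Instead of contractivity, assume that every $\Phi_{s\to t}$ is $L$-Lipschitz, for a known $L\ge1$. Omit Run, let $\cN_j$ be a $\delta_j/(LT)$-net, and replace each copy of DMD in Search by the orbit of its starting point. Then for $1\le p<2$,
\[
R_T(\btheta_T)\le C_p\sqrt{d\ln(LT)\,T(1+V_{\Phi,p}(\btheta_T))}.
\]
\end{corollary}

\section{Prediction in Euclidean space}\label{sec:euc}

From now on the norm is Euclidean and $D(x\|y)=\frac12\|x-y\|^2$, so that contractive means nonexpansive. The factor $\sqrt d$ in Theorem~\ref{thm:general} comes from locating every piece of $u^j$ by exhaustive search. It is better to search only for a wider tube around an orbit, which the comparator leaves less often, and to let DMD work inside the tube.

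For a dyadic interval $I$ starting at $s$, a {\em level} $0\le i\le j-1$ and a center $c\in\Theta$, define the tube
\[
c_t=\Phi_{s\to t}(c),\qquad\Theta_t=\{x\in\Theta:\|x-c_t\|\le3\delta_i\}.
\]
Nonexpansiveness gives $\Phi_t(\Theta_t)\subseteq\Theta_{t+1}$. The node $\mathsf E_j(I,i,c)$ is the Mix of the following options.
\begin{itemize}
\item {\em Zero:} output $0$.
\item {\em Run:} Diff$_j$ of two copies of DMD started at $c$, with constraint sets $\Theta_t$ and $\eta=3\delta_i/\sqrt{|I|}$.
\item {\em Split} (if $|I|>1$): $\mathsf E_j(I',i,c)$ followed by $\mathsf E_j(I'',i,c_{\min I''})$.
\item {\em Zoom} (if $i<j-1$): the Mix of $\mathsf E_j(I,i+1,c')$ over the at most $13^d$ points $c'$ of a $\delta_{i+1}$-net of $\Theta_s$.
\end{itemize}
The recursion has depth at most $2\log_2T$, so $T^{O(d)}$ nodes are active in each round.

For $1\le W\le T$, put $m\deq\min\{d,T/W\}$ and
\begin{equation}\label{eq:rate}
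\cR_p(T,W,d)\deq
\begin{cases}
m^{\frac{p-1}{2(p+1)}}\,\sqrt{TW},&1\le p\le2,\\[3pt]
m^{\frac1{p(p+1)}}\,T^{1-\frac1p}\,W^{\frac1p},&p\ge2.
\end{cases}
\end{equation}
Both lines equal $m^{1/6}\sqrt{TW}$ at $p=2$.

\begin{theorem}[Euclidean tracking regret of CDMD]\label{thm:euc}
Let the models be nonexpansive, and run Algorithm~\ref{alg} with layers $\mathsf E_j(\{1,\dots,T\},0,o_1)$. For all $p\ge1$, all $W\in[1,T]$ and all $\btheta_T\in\Theta^T$ with $V_{\Phi,p}(\btheta_T)\le W$,
\[
R_T(\btheta_T)\le
\begin{cases}
C_p\,\cR_p(T,W,d),&p\ne2,\\[3pt]
C\,\cR_2(T,W,d)\,\ln\dfrac{eT}{mW},&p=2.
\end{cases}
\]
\end{theorem}

At $p=1$ this is \eqref{eq:Ader}, with no dependence on $d$. For $p>1$, a fair comparison allows \eqref{eq:Ader} to be applied to an approximation $u^j$ of the comparator. By Lemma~\ref{lem:skel} below this gives $O(\delta_jT+(TW\delta_j^{1-p})^{1/2})$, and the best $j$ yields
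\begin{equation}\label{eq:old}
O\big(T^{\frac p{p+1}}W^{\frac1{p+1}}\big).
\end{equation}
This is \eqref{eq:rate} with $m=T/W$. So Theorem~\ref{thm:euc} is never worse in order, and it gains a power of $T/(dW)$ whenever $dW<T$.

\subsection{Affine dynamical models}

If $\Phi_t(x)=A_tx+b_t$, the difference of two orbits follows $A_t$, and no search is needed. Let $\mathsf A_j(I)$ be the Mix of Zero, Split, and a single copy of DMD on the domain $B_j$ with models $v\mapsto A_tv$, started at $0$ with $\eta=3\delta_j/\sqrt{|I|}$.

\begin{theorem}[Affine dynamics]\label{thm:affine}
If every $A_t$ has operator norm at most $1$, then Algorithm~\ref{alg} with layers $\mathsf A_j(\{1,\dots,T\})$ satisfies the bounds of Theorem~\ref{thm:euc} with $m$ replaced by $1$. Each round uses one projection onto $\Theta$ and $O(\ln^2T)$ matrix-vector products and vector operations.
\end{theorem}

For identity models and $p=2$, this follows up to logarithmic factors from \cite{JO24}. We include it to show that the powers of $d$ in \eqref{eq:rate} are caused by nonlinearity alone.

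\subsection{Dynamics driven by process noise}

Consider a state that obeys $\theta_{t+1}=\mathrm{proj}_\Theta(\Phi_t(\theta_t)+w_t)$ with nonexpansive $\Phi_t$. Assume that $\theta_t$ and $\Phi_t$ are adapted to a filtration $(\mathcal F_t)$, that $\E[w_t\mid\mathcal F_t]=0$, and that $\E\|w_t\|^2\le\sigma^2$ with $0<\sigma\le1$.

\begin{corollary}\label{cor:noise}
Even if the losses depend on the whole noise sequence, including its future, the algorithm of Theorem~\ref{thm:euc} satisfies
\[
\E R_T(\btheta_T)\le Cd^{1/6}\big(\sqrt T+\sigma T\big)\ln(e/\sigma).
\]
\end{corollary}

When the one-step deviations have size $\sigma$, the long-run regret per round guaranteed by \eqref{eq:Ader} is of order $\sqrt\sigma$. Here it is of order $\sigma\ln(e/\sigma)$.

\section{Lower bounds}\label{sec:lower}

In this section $\Theta$ is the Euclidean ball of radius $1/2$ about the origin, and the Forecaster may be randomized.

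\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $p\ge1$, $d\ge1$ and $W\in[1,T]$. There are nonexpansive models, which may be announced in advance, with the following property. For every Forecaster there are linear losses and a comparator with $V_{\Phi,p}(\btheta_T)\le W$ such that
\[
\E R_T(\btheta_T)\ge c_0\,\cR_p(T,W,d).
\]
Identity models already force regret $c_0\cR_p(T,W,1)$, and for $p=2$ they force regret $c_0\sqrt{TW}\ln(eT/W)$.
\end{theorem}

Thus Theorem~\ref{thm:euc} is optimal jointly in $T$, $W$ and $d$ for every $p\ne2$, and Theorem~\ref{thm:affine} is optimal for every $p$. At $p=2$, Theorem~\ref{thm:euc} is optimal in each fixed dimension and is always within its logarithmic factor of optimal.

The construction stores a string of signs in the position of a fixed point. The model reads out the string by moving a nearby point up and down. Such motion would separate points that carry different strings, so the model compensates by drawing them slightly toward the origin. Hiding the fixed point shows that the cost of our search cannot be avoided.

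\begin{theorem}[Evaluation complexity]\label{thm:oracle}
Let $p\ge1$ and $W\in[1,T]$. Suppose a Forecaster learns about the models only by evaluating them at points of $\Theta$, at most $Q$ times in total, where $1\le Q\le e^{(d-1)/32}/(128T)$. Then there are nonexpansive models, linear losses and a comparator with $V_{\Phi,p}(\btheta_T)\le W$ such that
\[
\E R_T(\btheta_T)\ge\tfrac1{256}\,T^{\frac p{p+1}}W^{\frac1{p+1}}.
\]
\end{theorem}

This separates the algorithms, and not only their bounds. Take $p=2$, $W=1$ and any method that makes polynomially many evaluations in $T$, such as DMD or Ader. In some dimension $d=O(\ln T)$ it has regret $\Omega(T^{2/3})$ on an instance where CDMD has regret $O(\sqrt T\ln^{7/6}T)$.

\section{Conclusions and future directions}\label{sec:conc}

Tracking regret is controlled by how far a comparator strays from the orbits of the model over stretches of time, which can be much less than the sum of its one-step errors suggests. In Euclidean space the resulting minimax regret is \eqref{eq:rate} for $p\ne2$.

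Three questions remain. At $p=2$ we have shown that the factor $d^{1/6}$ and the logarithm are each necessary, but not that their product is. For general Bregman divergences we do not know the right power of $d$. Finally, CDMD is efficient only for affine models or in small dimension. Theorem~\ref{thm:oracle} rules out a black-box remedy, but structured nonlinear models may admit one.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

{\em Step $t$} is the transition from round $t$ to round $t+1$. It is a step of $I$ if $t,t+1\in I$. Let $V_I(u)$ be the sum of $\|u_{t+1}-\Phi_t(u_t)\|$ over the steps of $I$.

\begin{lemma}\label{lem:blocks}
The following hold for all input vectors of dual norm at most $1$.
\begin{enumerate}
\item[(a)] Let the models be contractive, $c\in\Theta_s$ and $\Phi_t(\Theta_t)\subseteq\Theta_{t+1}$. Suppose $\|\grad\psi(x)-\grad\psi(y)\|_*\le H$ whenever $x,y$ lie in the same $\Theta_t$. The regret of DMD against $u_t\in\Theta_t$ is at most $[D(u_s\|c)+HV_I(u)]/\eta+\eta|I|/2$.
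\item[(b)] Against a sequence in $K$, the regret of $\mathrm{Clip}_K(A)$ is at most twice that of $A$. Hence, if $u_t-u'_t\in B_j$, the regret of $\mathrm{Diff}_j(A,A')$ against $u-u'$ is at most twice the sum of the regrets of $A$ against $u$ and of $A'$ against $u'$. Each regret is measured on the vectors that the subroutine receives.
\item[(c)] The regret of a Mix of $k$ subroutines with outputs in $B_j$ exceeds that of any one of them by at most $3\delta_j\sqrt{2|I|\ln k}$. For $k\le4$ this is at most $5\delta_j\sqrt{|I|}$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} (a) This is the argument of \cite{HW}. Optimality of $\tilde x_{t+1}$ and the three-point identity give
\[
\eta\ave{g_t,\tilde x_{t+1}-u_t}\le D(u_t\|x_t)-D(u_t\|\tilde x_{t+1})-D(\tilde x_{t+1}\|x_t).
\]
Strong convexity gives $\eta\ave{g_t,x_t-\tilde x_{t+1}}\le\eta^2/2+D(\tilde x_{t+1}\|x_t)$. For each step $t$ of $I$, contractivity and the convexity of $D(\cdot\|x_{t+1})$ give
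\[
D(u_t\|\tilde x_{t+1})\ge D(\Phi_t(u_t)\|x_{t+1})\ge D(u_{t+1}\|x_{t+1})-H\|u_{t+1}-\Phi_t(u_t)\|.
\]
Combine these and sum over $I$.

(b) For $v_t\in K$ we have $\|x_t-y_t\|=\mathrm{dist}(y_t,K)-\mathrm{dist}(v_t,K)\le\ave{\zeta_t,y_t-v_t}$. So $\ave{g_t,x_t-v_t}\le\ave{g_t+\zeta_t,y_t-v_t}$. Also $\|\zeta_t\|_*\le1$, because the distance function is $1$-Lipschitz. The claim on Diff follows by linearity.

(c) With $k$ experts and convex losses in an interval of length $\lambda$, exponential weights with rate $\sqrt{8\ln k/n}/\lambda$ have regret at most $\lambda\sqrt{(n/2)\ln k}$ over $n$ rounds \cite[Theorem~2.2]{CL06}. Here $\lambda=6\delta_j$. \hfill$\Box$

\medskip
A set $S$ of steps {\em cuts} $I$ if it contains a step of $I$. Let $\cT(S)$ consist of $\{1,\dots,T\}$ and the halves of all dyadic intervals cut by $S$.

\begin{lemma}\label{lem:tree}
(a) $\sum_{I\in\cT(S)}\sqrt{|I|}\le10\sqrt{T(1+|S|)}$.

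(b) Give the steps nonnegative weights of total $P$, and let $\rho>0$. There is a set $S$ with $|S|\le P/\rho$ such that the steps of any interval not cut by $S$ weigh at most $\rho$ in total.
\end{lemma}

\noindent{\bf Proof.} (a) Put $\nu=2(1+|S|)$. The family $\cT(S)$ has at most $\min\{2^k,\nu\}$ intervals of length $T2^{-k}$. Summing two geometric series, $\sum_k\min\{2^k,\nu\}2^{-k/2}\le7\sqrt\nu$.

(b) Take the steps at which the integer part of (cumulative weight)$/\rho$ increases. \hfill$\Box$

\medskip
Call sequences $u^0,\dots,u^J\in\Theta^T$ a {\em chain} for $\btheta_T$ if $u^0_t=o_t$ and $\|u^j_t-\theta_t\|\le\delta_j$ for all $j,t$. The inequality is automatic for $j=0$. Write
\[
v^j=u^j-u^{j-1},\qquad S_j=\{t:u^j_{t+1}\ne\Phi_t(u^j_t)\},\qquad P_j=V_\Phi(u^j).
\]
Then $v^j_t\in B_j$, $S_0=\emptyset$ and $P_0=0$. Let $\Reg_j$ be the regret of layer $j$ against $v^j$. The next two lemmas do not use contractivity.

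\begin{lemma}\label{lem:chain}
For every chain with $0\le J\le\log_2T$,
\[
R_T(\btheta_T)\le2\sum_{j=1}^J\Reg_j+2\sum_{t=1}^T\|u^J_t-\theta_t\|+10\sqrt T.
\]
\end{lemma}

\noindent{\bf Proof.} By convexity and Lemma~\ref{lem:blocks}(b), $R_T\le2\sum_t\ave{g_t,y_t-\theta_t}$. Now
\[
y_t-\theta_t=\sum_{j\le J}(x^j_t-v^j_t)+\sum_{j>J}x^j_t+(u^J_t-\theta_t).
\]
The Zero option at the root of layer $j$ gives $\sum_t\ave{g_t,x_t^j}\le5\delta_j\sqrt T$. \hfill$\Box$

\medskip
The {\em greedy chain} adapts the usual stopping-time approximation of a path of finite $p$-variation. For $j\ge1$ let $u_1^j=\theta_1$ and
\[
u^j_{t+1}=\begin{cases}\Phi_t(u^j_t)&\text{if }\|\theta_{t+1}-\Phi_t(u_t^j)\|\le\delta_j,\\ \theta_{t+1}&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:skel}
For the greedy chain, let $Z_j=\sum_t\|u^j_{t+1}-\Phi_t(u^j_t)\|^p$. Then
\[
|S_j|\le Z_j2^{jp},\qquad P_j\le Z_j2^{j(p-1)},\qquad Z_j\le V_{\Phi,p}(\btheta_T).
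\]
\end{lemma}

\noindent{\bf Proof.} Let $j\ge1$, let $t_0=1$, and let $t_1<t_2<\cdots$ be the times $t+1$ with $t\in S_j$. The nonzero deviations of $u^j$ are $\|\theta_{t_l}-\Phi_{t_{l-1}\to t_l}(\theta_{t_{l-1}})\|$, and each exceeds $\delta_j$. \hfill$\Box$

\medskip
We always bound $\Reg_j$ by {\em unrolling} the layer. Knowing the comparator, we select one option at the root, and then at every node that a selected option calls. The intervals on which this process stops partition $\{1,\dots,T\}$. By induction, $\Reg_j$ is at most the sum of the costs in Lemma~\ref{lem:blocks}(c) over all Mixes visited, plus the regrets of the subroutines at which we stop.

\subsection{Proof of Theorem~\ref{thm:general} and Corollary~\ref{cor:noncon}}

We may take $H=2M$ in Lemma~\ref{lem:blocks}(a). Also,
\[
D(x\|y)\le\ave{\grad\psi(x)-\grad\psi(y),x-y}\le2M\|x-y\|.
\]

For \eqref{eq:g1}, take $J=1$ and $u^1=\btheta_T$. Let $S$ be given by Lemma~\ref{lem:tree}(b) for the weights $\|\theta_{t+1}-\Phi_t(\theta_t)\|$ and $\rho=1$. Select Split if $S$ cuts $I$, and Run otherwise. The intervals visited are those of $\cT(S)$. In Run, each copy of DMD has regret at most $4M/\eta+\eta|I|/2\le5\sqrt{M|I|}$. Every visited node therefore costs at most $C\sqrt{M|I|}$. Lemmas~\ref{lem:tree}(a) and~\ref{lem:chain} give \eqref{eq:g1}.

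For the other bounds, use the greedy chain with $J=\log_2T$, so that $\sum_t\|u_t^J-\theta_t\|\le1$. In layer $j$, select Split if $S_j\cup S_{j-1}$ cuts $I$. Otherwise both $u^j$ and $u^{j-1}$ are orbits on $I$, and we select Search with the net points $a,b$ nearest to $u^j_s,u_s^{j-1}$. The initial divergences are at most $\delta_j^2$, so each copy of DMD has regret at most $\frac32\delta_j\sqrt{|I|}$. Since $\ln|\cN_j|\le d\ln(1+4^{j+1}M)\le C\kappa j$, every visited node costs at most $C\delta_j\sqrt{\kappa j|I|}$. Lemmas~\ref{lem:tree}(a) and~\ref{lem:skel} give
\[
\Reg_j\le C\sqrt{\kappa j}\;2^{j(p/2-1)}\sqrt{T(1+V_{\Phi,p})}.
\]
Summing over $j$ in Lemma~\ref{lem:chain} proves \eqref{eq:g2} and \eqref{eq:g3}.

For Corollary~\ref{cor:noncon}, make the same selections. On $I$, the orbits of $a$ and $b$ stay within $\delta_j/T$ of $u^j$ and $u^{j-1}$, so each has regret at most $\delta_j$. Moreover $\ln|\cN_j|\le d\ln(1+2LT^2)$. The last display thus holds with $d\ln(LT)$ in place of $\kappa j$, and we sum as before. \hfill$\Box$

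\subsection{Proof of Theorem~\ref{thm:euc}}

The following lemma weighs the cost of finding a tube of level $h$ against the cost of tracking inside it.

\begin{lemma}\label{lem:layer}
For any chain, let $N_i=1+|S_1|+\cdots+|S_i|$. For all $0\le h<j\le J$,
\[
\Reg_j\le C\sqrt T\left[\delta_j\sqrt d\,\sum_{i=1}^h\sqrt{N_i}+\delta_h\sqrt{N_h+\frac{P_j+P_{j-1}}{\delta_h}}\right].
\]
\end{lemma}

\noindent{\bf Proof.} By Lemma~\ref{lem:tree}(b) there is a set $S^*$ with $|S^*|\le(P_j+P_{j-1})/\delta_h$ such that $V_I(u^j)+V_I(u^{j-1})\le\delta_h$ whenever $S^*$ does not cut $I$. At the node $(I,i,c)$, select as follows.
\begin{itemize}
\item If $i<h$, select Split when $S_{i+1}$ cuts $I$. Otherwise select Zoom, with the net point $c'$ nearest to $u_s^{i+1}$.
\item If $i=h$, select Split when $S^*$ cuts $I$, and Run otherwise.
\end{itemize}
We claim that at every visited node,
\begin{equation}\label{eq:inv}
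\|c_t-u^i_t\|\le\delta_i\quad\text{for all }t\in I.
\end{equation}
Note that \eqref{eq:inv} implies $u_t^k\in\Theta_t$ for all $k\ge i$ and $t\in I$, since $\|u^k_t-u^i_t\|\le2\delta_i$. The claim holds at the root, where $c_t=o_t=u_t^0$, and Split preserves it. When we select Zoom, $u_s^{i+1}\in\Theta_s$, so $\|c'-u_s^{i+1}\|\le\delta_{i+1}$. As $u^{i+1}$ is an orbit on $I$, nonexpansiveness carries this inequality to all of $I$. This proves the claim.

When we select Run, both $u^j$ and $u^{j-1}$ lie in the tube, because $j-1\ge h$. Apply Lemma~\ref{lem:blocks}(a) with $H=6\delta_h$, initial divergence at most $\frac92\delta_h^2$ and $V_I\le\delta_h$. Each copy of DMD has regret at most $5\delta_h\sqrt{|I|}$. So a visited node of level $h$ costs at most $C\delta_h\sqrt{|I|}$. A visited node of lower level incurs only mixing costs, which total at most
\[
5\delta_j\sqrt{|I|}+3\delta_j\sqrt{2d|I|\ln13}\le12\,\delta_j\sqrt{d|I|}.
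\]

Each pair $(I,i)$ is visited at most once: the visited nodes containing a given round form a path, along which either the interval shrinks or the level rises. An interval visited at level $i$ is the root interval or a half of an interval split at some level at most $i$. For $i<h$ it therefore belongs to $\cT(S_1\cup\cdots\cup S_{i+1})$. For $i=h$ it belongs to $\cT(S_1\cup\cdots\cup S_h\cup S^*)$. Apply Lemma~\ref{lem:tree}(a) at each level and add. \hfill$\Box$

\medskip
For $p=1$, take $J=1$, $u^1=\btheta_T$ and $h=0$. Lemmas~\ref{lem:chain} and~\ref{lem:layer} give $R_T\le C\sqrt{T(1+V_\Phi)}$, as required.

Let $p>1$ and use the greedy chain. Lemma~\ref{lem:skel} gives
\begin{equation}\label{eq:counts}
N_i\le3W2^{ip},\qquad P_j+P_{j-1}\le2W2^{j(p-1)}.
\end{equation}
Since $hp\le j(p-1)+h$, Lemma~\ref{lem:layer} becomes
\begin{equation}\label{eq:layer}
\Reg_j\le C\sqrt{TW}\left[\mathbf 1_{\{h>0\}}\sqrt d\;2^{hp/2-j}+2^{(j(p-1)-h)/2}\right].
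\end{equation}
Define
\[
\mu=m^{\frac1{p+1}},\qquad\Lambda=\Big(\frac T{W\mu}\Big)^{1/p},\qquad f(x)=x^{p/2-1}\min\{x,\mu\}^{1/2}.
\]
Then $1\le\mu\le\Lambda\le T$, and $\Lambda=\mu$ if $m=T/W$. Take $J=\lfloor\log_2\Lambda\rfloor$ and $q=1+\lfloor\log_2\mu\rfloor$, so that $\mu<2^q\le2\mu$. Consider a layer $j\le J$.
\begin{itemize}
\item If $j\le q$, take $h=0$. The bracket in \eqref{eq:layer} equals $2^{j(p-1)/2}\le\sqrt2f(2^j)$.
\item If $j>q$, then $\Lambda>\mu$, so $d=m=\mu^{p+1}$. Take $h=j-q$. The bracket equals $2^{j(p/2-1)}(\sqrt d\,2^{-qp/2}+2^{q/2})\le3f(2^j)$.
\end{itemize}
Also $T\delta_J\le2T/\Lambda=2\sqrt{TW}f(\Lambda)$ and $f(1)=1$. Lemma~\ref{lem:chain} now yields
\begin{equation}\label{eq:final}
R_T(\btheta_T)\le C\sqrt{TW}\Big[f(\Lambda)+\sum_{j=0}^Jf(2^j)\Big].
\end{equation}
The function $f$ is proportional to $x^{(p-1)/2}$ below $\mu$ and to $x^{p/2-1}$ above $\mu$. We sum the geometric series in three cases.
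\begin{itemize}
\item For $1<p<2$, the bracket is at most $C_pf(\mu)=C_pm^{\frac{p-1}{2(p+1)}}$.
\item For $p=2$, it is at most $C\sqrt\mu\,\ln(e\Lambda/\mu)$, where $\sqrt\mu=m^{1/6}$ and $\Lambda/\mu=\sqrt{T/(mW)}$.
\item For $p>2$, it is at most $C_pf(\Lambda)$, and $\sqrt{TW}f(\Lambda)=T/\Lambda=\cR_p(T,W,d)$. \hfill$\Box$
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:affine}}

Use the greedy chain, and select Split exactly when $S_j\cup S_{j-1}$ cuts $I$. On an uncut interval $v^j_{t+1}=A_tv^j_t$, and $A_tB_j\subseteq B_j$. By Lemma~\ref{lem:blocks}(a), the copy of DMD has regret at most $3\delta_j\sqrt{|I|}$ there. Lemmas~\ref{lem:tree}(a) and~\ref{lem:skel} give $\Reg_j\le C\sqrt{TW}\,2^{j(p/2-1)}$. Hence \eqref{eq:final} holds with $m=\mu=1$, and we conclude as above. The first case now includes $p=1$, since $f(x)=x^{p/2-1}$ for all $x\ge1$. In any round, each of the $\log_2T$ layers has $1+\log_2T$ active nodes. \hfill$\Box$

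\subsection{Proof of Corollary~\ref{cor:noise}}

Take $p=2$ and write $u=u^j$ for the greedy chain, with $j\ge1$. In the identity
\[
\|\theta_{t+1}-\Phi_t(u_t)\|^2=\|\theta_{t+1}-u_{t+1}\|^2+\|u_{t+1}-\Phi_t(u_t)\|^2,
\]
one of the terms on the right is zero. The left side is at most $\|\Phi_t(\theta_t)-\Phi_t(u_t)+w_t\|^2$. As $u_t$ is $\mathcal F_t$-measurable, this has expectation at most $\E\|\theta_t-u_t\|^2+\sigma^2$. Summing over $t$ gives $\E Z_j\le\sigma^2T$.

By Lemma~\ref{lem:skel}, \eqref{eq:counts} holds in expectation with $W=\max\{1,\sigma^2T\}$. Lemmas~\ref{lem:chain} and~\ref{lem:layer} hold for every realization, and our choices of $J$ and $h$ depend only on $T,W,d$ and $j$. By Jensen's inequality, \eqref{eq:final} holds for $\E R_T$. Finally, $m\le d$ and $T/(mW)\le\sigma^{-2}$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:lower}}

We use two classical results. By Kirszbraun's theorem \cite{Kir34}, a nonexpansive map from a subset of $\reals^d$ to $\reals^d$ has a nonexpansive extension to $\reals^d$. By Khintchine's inequality \cite{Sza76}, independent uniform signs $\xi_t$ satisfy $\E|\sum_ta_t\xi_t|\ge(\frac12\sum_ta_t^2)^{1/2}$.

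Let $e_d$ be the last coordinate vector, and let $\pi$ be the orthogonal projection onto $e_d^\perp$. The losses are $\ell_t(x)=\xi_t\ave{e_d,x}$. If the models do not depend on $\xi$, every Forecaster has expected loss zero. It then suffices to bound from below the expected {\em gain} $-\sum_t\ell_t(\theta_t)$ of a comparator chosen as a function of $\xi$, and to fix a realization that is at least as bad as the average.

For an integer $n\ge1$ and $0\le l\le n$, put
\[
\varepsilon=\frac1{8n},\qquad\alpha_l=4l\varepsilon^2\le\frac\varepsilon2,\qquad\beta_l=\sqrt{\varepsilon^2-\alpha_l^2}\in\Big[\frac\varepsilon2,\varepsilon\Big].
\]
For a unit vector $b\perp e_d$ and a sign $\omega$, let $z_l(b,\omega)=(1-\alpha_l)b+\omega\beta_le_d$.

\begin{lemma}\label{lem:gadget}
Let $b,b'\perp e_d$ be unit vectors and $0\le l<n$. With each dot standing for an arbitrary sign:
\begin{enumerate}
\item[(a)] $\|z_{l+1}(b,\cdot)-b\|=\|z_l(b,\cdot)-b\|=\varepsilon$;
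\item[(b)] if $\ave{x,b}\le\frac12$, then $\|z_{l+1}(b,\cdot)-\pi x\|\le\|z_l(b,\cdot)-x\|$;
\item[(c)] if $\ave{b,b'}\le\frac12$, then $\|z_{l+1}(b,\cdot)-z_{l+1}(b',\cdot)\|\le\|z_l(b,\cdot)-z_l(b',\cdot)\|$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} Part (a) holds because $\alpha_l^2+\beta_l^2=\varepsilon^2$. In (b), passing from $l$ to $l+1$ lowers the squared distance within $e_d^\perp$ by
\[
4\varepsilon^2\big(2-\alpha_l-\alpha_{l+1}-2\ave{x,b}\big)\ge4\varepsilon^2(1-\varepsilon)\ge\varepsilon^2,
\]
while the new squared distance along $e_d$ is at most $\varepsilon^2$. In (c), the decrease within $e_d^\perp$ is $4\varepsilon^2(2-\alpha_l-\alpha_{l+1})\|b-b'\|^2\ge4\varepsilon^2$, while the new squared distance along $e_d$ is at most $4\varepsilon^2$. \hfill$\Box$

\paragraph{Parameters.} Rounding $W$ down changes $\cR_p$ by at most a constant factor, so let $W$ be an integer. Put
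\[
k=\max\big\{1,\lfloor\min\{(d-1)/8,\,T/W\}\rfloor\big\},
\]
so that $m/17\le k\le m$. Let $N=W$ if $p\le2$ and $N=\lfloor T/k\rfloor$ if $p>2$. In both cases $W\le N\le T/k$. Set $r=\frac18(W/N)^{1/p}$.

Divide time into $N$ epochs, each made of phases $i=0,\dots,k-1$ of length $\tau=\lfloor T/(Nk)\rfloor\ge T/(2Nk)$. Leftover rounds have zero loss, identity models and a constant comparator. We will construct a comparator with $V_{\Phi,p}\le W$ and expected gain at least
\begin{equation}\label{eq:gain}
\tfrac1{64}\,r\,k^{\frac12-\frac1{p+1}}\sqrt{TN}.
\end{equation}
Substituting $r$ and $N$, and using $N\ge T/(2k)$ when $p>2$, shows that this is at least $c_0\cR_p(T,W,d)$.

\paragraph{The case $k=1$.} Use identity models. On each epoch let the comparator be $\pm re_d$, with sign opposite to the sum of the $\xi_t$ over that epoch. Then $V_{\Phi,p}\le N(2r)^p\le W$, and the expected gain is at least $Nr\sqrt{\tau/2}\ge\frac r2\sqrt{TN}$. This construction is available in every dimension, so it also proves the bound $c_0\cR_p(T,W,1)$ for identity models.

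\paragraph{The case $k\ge2$.} By Hoeffding's inequality, a point of $\{\pm1\}^{d-1}/\sqrt{d-1}\subset e_d^\perp$ has inner product above $\frac12$ with at most a fraction $e^{-(d-1)/8}\le2^{-k}$ of this set. Greedy selection thus gives unit vectors $b_\omega$, indexed by $\omega=(\omega_0,\dots,\omega_{k-1})\in\{\pm1\}^k$, with pairwise inner products at most $\frac12$.

Let $n=\lceil k^{1/(p+1)}\rceil$. At the step from phase $i$ to phase $i+1$ of an epoch, put $l=i\bmod n$ and prescribe, for all $\omega$,
\[
rb_\omega\mapsto rb_\omega,\qquad rz_l(b_\omega,\omega_i)\mapsto rz_{l+1}(b_\omega,\omega_{i+1}).
\]
This partial map is nonexpansive by Lemma~\ref{lem:gadget}, where (b) is used with $x=b_{\omega'}$. Extend it by Kirszbraun's theorem and compose with the projection onto the ball of radius $2r$, which contains all prescribed values. This defines $\Phi_t$ at these steps. All other models are the identity. None of the models depends on $\xi$.

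In each epoch, let $\omega_i$ be opposite in sign to the sum of the $\xi_t$ over phase $i$, with ties broken arbitrarily. During phase $i$ let $\theta_t=rz_{i\bmod n}(b_\omega,\omega_i)$. The expected gain is at least
\[
Nk\cdot\frac{r\varepsilon}2\sqrt{\frac\tau2}\ge\frac{r\sqrt{TNk}}{32n},
\]
which is at least \eqref{eq:gain} because $n\le2k^{1/(p+1)}$.

It remains to bound a sum as in Definition~\ref{def:var}. Its terms span disjoint sets of steps. At most $N$ terms span a step between epochs. Each of these is at most $(4r)^p$, since the ball of radius $2r$ contains the comparator and is mapped into itself.

Any other term vanishes unless it spans a step at which the comparator departs from the model. Within an epoch this happens only when $n$ divides $i+1$, so there are at most $Nk/n$ such terms. The models fix $rb_\omega$, and the comparator is at distance $r\varepsilon$ from this point throughout the epoch. An orbit started on the comparator therefore stays within $r\varepsilon$ of $rb_\omega$, and the term is at most $(2r\varepsilon)^p\le(r/n)^p$. Altogether,
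\[
V_{\Phi,p}\le N(4r)^p+Nr^pk/n^{p+1}\le N(5r)^p\le W.
\]

\paragraph{The logarithm at $p=2$.} We use identity models and the standard expansion of a H\"older-$\frac12$ function in tent functions. If $T/W<2$, the case $k=1$ suffices. Otherwise let $n\ge2$ be the largest power of two not exceeding $T/W$. For a dyadic interval $I$ starting at $s$ with $2\le|I|\le n$, let
\[
\phi_I(t)=\max\big\{0,\,1-\big|2(t-s)/|I|-1\big|\big\}.
\]
This function vanishes outside $I$, and $\sum_t\phi_I(t)^2\ge|I|/8$. Let $\omega_I$ be opposite in sign to $\sum_t\xi_t\phi_I(t)$, and set
\[
\theta_t=\frac{e_d}{20}\sum_I\omega_I\sqrt{|I|/n}\;\phi_I(t).
\]
The intervals of length $2^i$ contribute to the sum a function bounded by $\sqrt{2^i/n}$, with Lipschitz constant $2^{1-i}\sqrt{2^i/n}$. Hence $\|\theta_t\|\le\frac15$ and
\[
\|\theta_t-\theta_{t'}\|\le\frac1{10\sqrt n}\sum_i2^{i/2}\min\{1,|t-t'|2^{-i}\}\le\frac7{10}\sqrt{\frac{|t-t'|}n}.
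\]
So $V_{\Phi,2}\le T/(2n)\le W$. By Khintchine's inequality, each of the $\log_2n$ lengths contributes an expected gain of at least $T/(80\sqrt n)\ge\sqrt{TW}/80$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:oracle}}

Keep the losses above and the notation of Lemma~\ref{lem:gadget}, with $n=\lceil(T/W)^{1/(p+1)}\rceil\le T$. Let $r=\frac14$. Draw $b$ uniformly from $\{\pm1\}^{d-1}/\sqrt{d-1}$, independently of $\xi_1,\dots,\xi_{T+1}$. With $l=(t-1)\bmod n$, put $\theta_t=rz_l(b,-\xi_t)$ and prescribe
\[
\Phi_t(\theta_t)=rz_{l+1}(b,-\xi_{t+1}),\qquad
\Phi_t=\pi\ \text{ on }\ \{x\in\Theta:\ave{x,b}\le r/2\}\cup\{rb\}.
\]
This partial map is nonexpansive by Lemma~\ref{lem:gadget}(a,b) and because $\pi$ is. Extend it and project onto $\Theta$.

The comparator departs from the models at most $T/n$ times and stays at distance $r\varepsilon$ from the fixed point $rb$. As before, $V_{\Phi,p}\le(T/n)(2r\varepsilon)^p\le T/n^{p+1}\le W$. Its gain is at least $Tr\varepsilon/2=T/(64n)$.

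Consider a reference run of the Forecaster, with the same losses and internal randomness, in which every model is $\pi$. This run is independent of $b$ and has expected loss zero. By Hoeffding's inequality, each of its evaluation points $x$ satisfies $\ave{x,b}>\frac18$ with probability at most $e^{-(d-1)/32}$, since $\|x\|\le\frac12$. If no evaluation point does so, the true run receives the same answers and makes the same predictions.

The total losses of the two runs never differ by more than $T$. The expected loss of the true run is therefore at least $-TQe^{-(d-1)/32}\ge-\frac1{128}$, and its expected regret is at least
\[
\frac T{64n}-\frac1{128}\ge\frac T{128n}\ge\frac1{256}\,T^{\frac p{p+1}}W^{\frac1{p+1}}.
\]
Some realization of $(b,\xi)$ attains at least this average. \hfill$\Box$

\end{document}
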